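\documentclass[letterpaper, 11pt, reqno]{amsart}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm, mathtools, dsfont}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathds{1}}
\newcommand{\smin}{\sigma^{\bigtriangledown}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Isoperimetric inequalities for minimal Steklov-Neumann eigenvalues}
\author{Claude}
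\date{Autonomous unpublished manuscript}
\subjclass[2020]{31A25, 35P15, 49Q10, 49R05}
\keywords{Steklov-Neumann eigenproblem, Weinstock inequality, max-min shape optimization, logarithmic energy}

\begin{abstract}
Let $\Omega$ be a smooth simply connected planar domain of given perimeter, and minimize its $k$-th non-trivial Steklov-Neumann eigenvalue over all ways of imposing the Steklov condition on a fraction $\alpha$ of the boundary. We ask which domain makes this minimum largest. We prove that when any partition is slid along the boundary at unit speed, the sum of the first $k$ reciprocal eigenvalues is, on average, at least its value for the same partition of the disk. Hence, for $k=1$, the disk is the unique optimal domain for every $\alpha$; the case $\alpha=1$ is Weinstock's inequality. For $k=2$, the answer depends on $\alpha$. The disk is not optimal for $\alpha>1/2$, but it is the unique optimal domain for all $\alpha$ below a universal constant. To identify the sharp bound, we show that, for small $\alpha$, three equal and equally spaced arcs uniquely minimize the second eigenvalue of the disk.
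\end{abstract}

\maketitle

\section{Introduction}
Let $\calO$ be the class of bounded simply connected domains $\Omega\subset\R^2$ whose boundary, $\Gamma$, is smooth and has length $2\pi$. A measurable partition $\Gamma=\Gamma_S\sqcup\Gamma_N$ determines the Steklov-Neumann (S-N) eigenproblem
\[
\Delta u=0 \ \text{ in }\Omega,\qquad \partial_n u=\sigma u\ \text{ on }\Gamma_S,\qquad \partial_n u=0\ \text{ on }\Gamma_N,
\]
with eigenvalues $0=\sigma_0<\sigma_1\le\sigma_2\le\cdots$. Following a question of Nigam, Kao, Osting, Tan, and Viator \cite{KOTV} fixed $\Omega$, $k\in\N$, and $\alpha\in(0,1]$, and studied
\begin{equation}\label{e:Min}
\smin_{k,\alpha}(\Omega)=\inf_{\abs{\Gamma_S}=\alpha\abs{\Gamma}}\ \sigma_k(\Omega,\Gamma_S),
\end{equation}
together with the corresponding supremum. Here we let the domain vary and consider the max-min problem
\begin{equation}\label{e:MaxMin}
\sup_{\Omega\in\calO}\ \smin_{k,\alpha}(\Omega).
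\end{equation}
Physically, a load is to be attached to a fraction $\alpha$ of the rim of a light free membrane, and we do not know where. Which shape guarantees the highest $k$-th frequency?

Of the four ways to optimize over partitions and then over domains, only \eqref{e:MaxMin} poses a new problem. Both infima over $\Omega$ vanish, as thin domains show, and the double supremum equals $k/\alpha$ by \cite{HPS,GP}.

For $\alpha=1$, problem \eqref{e:MaxMin} is classical. In \cite{Weinstock}, Weinstock proved that the unit disk, $\D$, is the unique solution for $k=1$. In \cite{HPS}, Hersch, Payne, and Schiffer proved that $\sigma_k\le k$ on $\calO$ and that the disk minimizes sums of reciprocal eigenvalues. In \cite{GP}, Girouard and Polterovich showed that the value $k$ is approached by domains that degenerate into $k$ disks, so the disk is not optimal for any $k\ge2$. Isoperimetric inequalities for mixed problems were obtained by Hersch and Payne \cite{HP} and by Arias-Marco, Dryden, Gordon, Hassannezhad, Ray, and Stanhope \cite{Arias}; these involve no minimization over partitions.

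The work on \eqref{e:Min} concerns a fixed domain. Let $\calI_\alpha^n$ be the union of the $n$ arcs of length $2\pi\alpha/n$ centered at the points $2\pi j/n$. In \cite[Conjecture 1.6(1)]{KOTV}, it is conjectured that $\calI_\alpha^{k+1}$ solves \eqref{e:Min} on the disk. In \cite{Sun}, Sun proved this for $k=1$ and disproved it for every even $k$ when $\alpha$ is close to $1$. In \cite{KM}, Kao and Mohammadi treated densities with positive lower bounds. As far as we know, \eqref{e:MaxMin} has not been considered before.

\subsection*{Weighted Steklov eigenproblem and sliding densities}
We identify $\Gamma$ with $\T=\R/2\pi\mathbb Z$ by positively oriented arclength. All domains in $\calO$ then share one set of admissible densities,
\[
\calA_\alpha=\Big\{\rho\in L^\infty(\T)\colon 0\le\rho\le1,\ \int_\T\rho\,ds=2\pi\alpha\Big\}.
\]
Let $0=\lambda_0<\lambda_1(\Omega,\rho)\le\lambda_2(\Omega,\rho)\le\cdots$ be the eigenvalues of $\Delta u=0$ in $\Omega$, $\partial_nu=\lambda\rho u$ on $\Gamma$. Each $\lambda_k$ is non-increasing in $\rho$. By \cite[Theorems 1.1 and 1.3, Lemma 2.2(b)]{KOTV}, it is weak$^*$ continuous on the weak$^*$ compact set $\calA_\alpha$, and
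\[
\smin_{k,\alpha}(\Omega)=\min_{\rho\in\calA_\alpha}\lambda_k(\Omega,\rho).
\]
We write $\rho_\tau(s)=\rho(s-\tau)$ for the density slid a distance $\tau$ along the boundary, $[k]=\{1,\dots,k\}$, and
\[
S_k(\Omega,\rho)=\sum_{j\in[k]}\lambda_j(\Omega,\rho)^{-1}.
\]

\subsection*{Main results}
Our first result compares an arbitrary domain with the disk, one density at a time.

\begin{thm}(Sliding)\label{t:Slide}
For every $\Omega\in\calO$, $k\in\N$, $\alpha\in(0,1]$, and $\rho\in\calA_\alpha$,
\[
\frac1{2\pi}\int_0^{2\pi}S_k(\Omega,\rho_\tau)\,d\tau\ \ge\ S_k(\D,\rho),
\]
with equality if and only if $\Omega$ is a disk.
\end{thm}

Theorem~\ref{t:Slide} is proven in Section~\ref{s:Slide}. For $\rho\equiv1$, it reduces to the reciprocal sum inequality of \cite{HPS}. The proof combines the conjugate harmonic functions of \cite{HP,HPS} with an average over translates of trial functions, a device used for rotations in \cite{LS,GLS}. The theorem solves \eqref{e:MaxMin} for $k=1$.

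\begin{thm}(First eigenvalue)\label{t:First}
For every $\alpha\in(0,1]$ and $\Omega\in\calO$,
\[
\smin_{1,\alpha}(\Omega)\le\smin_{1,\alpha}(\D),
\]
with equality if and only if $\Omega$ is a disk. More generally, for every $k\in\N$, the disk is the unique minimizer in $\calO$ of $\max_{\rho\in\calA_\alpha}S_k(\Omega,\rho)$.
\end{thm}

By \cite[Theorem 1.1]{Sun}, the sharp bound equals $\sigma_1(\D,\calI_\alpha^2)$. As $\alpha\to0$, it is smaller than the bound $1/\alpha$ given by Weinstock's inequality by a factor asymptotic to $\log(1/\alpha)$; see \eqref{e:Asymp}.

Our main result is that the second eigenvalue behaves differently from the pure Steklov case when $\alpha$ is small.

\begin{thm}(Second eigenvalue)\label{t:Second}
The following statements hold.
\begin{enumerate}
\item (Small $\alpha$) There is a universal constant $\alpha_0>0$ such that, for every $\alpha\in(0,\alpha_0)$ and every $\Omega\in\calO$,
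\[
\smin_{2,\alpha}(\Omega)\le\smin_{2,\alpha}(\D)=\sigma_2(\D,\calI_\alpha^3),
\]
with equality if and only if $\Omega$ is a disk.
\item (Large $\alpha$) If $k\ge2$ and $\alpha>\lceil k/2\rceil/k$, then the disk does not solve \eqref{e:MaxMin}. In particular, this is so for $k=2$ and $\alpha>1/2$.
\end{enumerate}
\end{thm}

Theorem~\ref{t:Second} is proven in Section~\ref{s:Second}. Part (2) is a quick consequence of \cite{GP}. For part (1), we slide three arcs along $\Gamma$. This gains in $S_2$, but it splits the double eigenvalue of the disk, and the splitting is in general much larger than the gain. We undo the splitting by transferring length between the arcs. The main work is to show that the transfer costs only a small fraction of the gain, uniformly over all domains, however thin or oscillatory.

The proof requires the minimizer for the disk, which is provided by the next theorem.

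\begin{thm}(Disk)\label{t:Disk}
For every $k\in\N$, there is $\alpha_k>0$ such that the following statements hold.
\begin{enumerate}
\item (Reciprocal sums) For $\alpha<\alpha_k$, the unique maximizer of $S_k(\D,\cdot)$ in $\calA_\alpha$, up to rotation, is the indicator function of $\calI_\alpha^{k+1}$.
\item (Second eigenvalue) For $\alpha<\alpha_2$, the unique minimizer of $\lambda_2(\D,\cdot)$ in $\calA_\alpha$, up to rotation, is the indicator function of $\calI_\alpha^3$. The minimal eigenvalue has multiplicity two.
\end{enumerate}
\end{thm}

Thus the case $k=2$ of \cite[Conjecture 1.6(1)]{KOTV}, which fails near $\alpha=1$ by \cite{Sun}, is true for small $\alpha$. For asymptotics of S-N eigenvalues with a prescribed small window, see \cite{Grebenkov}.

\begin{rem}
Filling the holes of a domain cannot decrease $\smin_{k,\alpha}$, since it increases Dirichlet energies and shortens the boundary. By scaling and the isoperimetric inequality, the eigenvalue bounds in Theorems~\ref{t:First} and \ref{t:Second}(1) therefore hold for all smooth bounded planar domains of area $\pi$, simply connected or not.
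\end{rem}

\begin{rem}
We do not obtain a numerical value for $\alpha_0$. We also leave open whether the disk solves \eqref{e:MaxMin} for $k\ge3$ and small $\alpha$.
\end{rem}

\subsection*{Outline}
Section~\ref{s:Slide} expresses the eigenvalues through a logarithmic kernel and proves Theorems~\ref{t:Slide} and \ref{t:First}. Section~\ref{s:Disk} treats the disk. Section~\ref{s:Second} treats the second eigenvalue of a general domain.

\section{Proofs of Theorems~\ref{t:Slide} and \ref{t:First}}\label{s:Slide}
We write $\avg{g}=\frac1{2\pi}\int_\T g$ and $\hat f(p)=\int_\T f(s)e^{-ips}\,ds$. A conformal map of $\Omega$ onto $\D$ has boundary values $s\mapsto e^{ih(s)}$, where $h$ is smooth, $h'>0$, and $h(s)-s$ is $2\pi$-periodic. Define
\[
G(r)=-\log\abs{2\sin(r/2)}=\sum_{p\ge1}\frac{\cos pr}{p},\qquad
K(s,s')=G\big(h(s)-h(s')\big)-G(s-s').
\]
The kernel $K$ is smooth and symmetric on $\T^2$. For real $f\in L^2(\T)$ of mean zero, set
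\[
N_\Omega(f)=\frac1\pi\iint G\big(h(s)-h(s')\big)f(s)f(s')\,ds\,ds'.
\]
We first recall the standard dual form of the eigenproblem.

\begin{lem}\label{l:Dual}
$N_\Omega(f)$ is the Dirichlet energy of a harmonic function in $\Omega$ with Neumann data $f$. The numbers $\lambda_j(\Omega,\rho)^{-1}$, $j\ge1$, are the eigenvalues of the quadratic form $v\mapsto N_\Omega(\rho v)$ on the space $L^2_0(\rho)=\{v\in L^2(\rho\,ds)\colon\int\rho v\,ds=0\}$.
\end{lem}

\begin{proof}
On the disk, the first statement follows from the Fourier series of $G$. The general case follows because a conformal map preserves the Dirichlet energy and the flux $f\,ds$. For the second statement, $u$ is an eigenfunction with eigenvalue $\lambda>0$ exactly when $\int\rho u\,ds=0$ and $u/\lambda$ solves the Neumann problem with data $\rho u$.
\end{proof}

The space $L^2_0(\rho)$ does not depend on $\Omega$, so eigenfunctions of the disk are admissible trial functions on every domain. Their average energy is governed by the even function
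\[
\kappa(r)=\frac1{2\pi}\int_\T K(s,s+r)\,ds .
\]

\begin{lem}\label{l:Kappa}
Write $e^{ips}=\sum_{m\in\mathbb Z}c_{p,m}e^{imh(s)}$ and $\gamma_p=2\sum_{m<0}\abs m\abs{c_{p,m}}^2\ge0$ for $p\ge1$.
\begin{enumerate}
\item[(a)] We have $\sum_m m\abs{c_{p,m}}^2=p$ and $\kappa(r)=\avg\kappa+\sum_{p\ge1}p^{-2}\gamma_p\cos pr$.
\item[(b)] If $\gamma_p=0$ for all $p$ in a set with greatest common divisor $1$, then $\Omega$ is a disk.
\end{enumerate}
\end{lem}

The energy estimate for $e^{ips}$ behind (a) and the argument for (b) appear in \cite[Lemmas 2.1, 2.4, and 2.5]{JS}; see also \cite{Edward}.

\begin{proof}
{\bf (a)} With $g=e^{ips}$, we have $\sum_m m\abs{c_{p,m}}^2=\frac1{2\pi i}\int\bar g\,dg=p$. The harmonic extension of $g$ to $\Omega$ therefore has energy $2\pi\sum_m\abs m\abs{c_{p,m}}^2=2\pi(p+\gamma_p)$.

If $u$ has Neumann data $f$, then its harmonic conjugate has the same energy, and the boundary values of the conjugate are a primitive of $f$. Expand this primitive in the functions $e^{ips}$. Averaging over translates removes the cross terms and gives
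\[
\frac1{2\pi}\int_\T N_\Omega(f_\tau)\,d\tau=\frac1\pi\sum_{p\ge1}\frac{p+\gamma_p}{p^2}\,|\hat f(p)|^2 .
\]
In other words,
\begin{equation}\label{e:Average}
\frac1{2\pi}\int_\T N_\Omega(f_\tau)\,d\tau-N_\D(f)=\frac1\pi\sum_{p\ge1}\frac{\gamma_p}{p^2}\,|\hat f(p)|^2 .
\end{equation}
The left side also equals $\frac1\pi\iint\kappa(s-s')f(s)f(s')\,ds\,ds'$, which identifies the coefficients of $\kappa$.

{\bf (b)} If $\gamma_p=0$, then $e^{ips}$ extends holomorphically to $\Omega$. Taking products and quotients, we find that $e^{is}$ extends to a meromorphic function $\Phi$. A positive power of $\Phi$ is holomorphic, so $\Phi$ is holomorphic. By the argument principle, it maps $\Omega$ conformally onto $\D$. The harmonic function $\log\abs{\Phi'}$ vanishes on $\Gamma$, so $\Phi$ is a rigid motion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Slide}]
Let $u_1,\dots,u_k$ be the first non-trivial eigenfunctions for $(\D,\rho)$, orthonormal in $L^2(\rho\,ds)$, and let $f_j=\rho u_j$ on $\T$. The translated traces are orthonormal in $L^2_0(\rho_\tau)$. Lemma~\ref{l:Dual} and Ky Fan's maximum principle give
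\[
S_k(\Omega,\rho_\tau)\ge\sum_{j\in[k]}N_\Omega\big((f_j)_\tau\big),\qquad S_k(\D,\rho)=\sum_{j\in[k]}N_\D(f_j).
\]
The inequality now follows from \eqref{e:Average}.

Equality clearly holds for a disk. Conversely, equality forces $\gamma_p=0$ whenever $\hat f_1(p)\ne0$. Let $d$ be the greatest common divisor of these $p$. Since $\partial_nu_1=\lambda_1f_1$, the function $u_1$ is invariant under rotation by $2\pi/d$. If $d\ge2$, it takes the signs $+,-,+,-$ at four cyclically ordered boundary points. This is impossible, because $\{u_1>0\}$ and $\{u_1<0\}$ are disjoint and, by Courant's nodal theorem, connected. Hence $d=1$, and Lemma~\ref{l:Kappa}(b) applies.
\end{proof}

Theorem~\ref{t:First} follows by applying Theorem~\ref{t:Slide} to a maximizer of $S_k(\D,\cdot)$.

\section{Analysis of the disk for small \texorpdfstring{$\alpha$}{alpha}}\label{s:Disk}
In this section, we prove Theorem~\ref{t:Disk}. Fix $k$ and set
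\[
n=k+1,\qquad \ell=2\pi\alpha/n,\qquad L=\log(1/\ell).
\]
For $\rho\in\calA_\alpha$, the measure $\mu=\ell^{-1}\rho\,ds$ has mass $n$ and density at most $1/\ell$. Let $T$ be the operator on the mean-zero subspace $L_0^2(\mu)$ with quadratic form $\iint G(s-s')v(s)v(s')\,d\mu\,d\mu$. By Lemma~\ref{l:Dual}, its eigenvalues are
\[
\nu_j=\frac{\pi}{\ell\,\lambda_j(\D,\rho)}.
\]
We must maximize $\tr_kT$, the sum of the $k$ largest eigenvalues. Testing $\calI_\alpha^n$ with functions that are constant on each arc shows that every maximizer satisfies
\begin{equation}\label{e:Lower}
\tr_kT\ge kL-C.
\end{equation}

Take any sequence $\alpha\to0$ and corresponding maximizers $\rho$. It suffices to find a subsequence along which $\rho$ is a rotation of the indicator of $\calI_\alpha^n$. We pass to subsequences freely, and assume that $\mu$ converges weakly to a measure $\mu_\infty$. Constants may depend on $k$ and on the sequence.

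\subsection{Maximizers are unions of \texorpdfstring{$k+1$}{k+1} arcs}
Let $\abs r$ denote the distance from $r$ to $0$ in $\T$. For $q\ge2$, the function $\Theta_q(r)=(1-q\abs r/2\pi)_+$ is the probability that $0$ and $r$ lie in the same cell of a uniformly rotated partition of $\T$ into $q$ equal arcs. Set $g=L^{-1}\sum_{2\le q\le1/\ell}\Theta_q/q$. Then $0\le g\le1$, $g\to0$ uniformly away from $0$, and
\begin{equation}\label{e:Split}
\abs{G(r)-Lg(r)}\le C+\log^+(\ell/\abs r).
\end{equation}
The right side, evaluated at $r=s-s'$, is bounded in $L^2(d\mu(s'))$ uniformly in $s$ and $\alpha$. In particular, it defines an operator of norm $O(1)$.

\begin{lem}\label{l:Atoms}
We have $\mu_\infty=\sum_{j\in[n]}\delta_{x_j}$ for distinct points $x_1,\dots,x_n$.
\end{lem}

\begin{proof}
Consider a partition into cells $C_a$ with masses $m_1\ge m_2\ge\cdots$, padded with zeros. The nonzero eigenvalues of the form $\sum_a(\int_{C_a}v\,d\mu)^2$ on $L_0^2(\mu)$ are those of the Gram matrix $\operatorname{diag}(m)-mm^t/n$. By interlacing, its $j$-th eigenvalue is at least $m_{j+1}$. Subtracting the eigenvalues with $j\ge n$ from the trace, we see that the $k$ largest have sum at most
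\[
\sum_{a\in[n]}\Big(m_a-\frac{m_a^2}n\Big)=1+\frac{n-2}n\sum_{a\in[n]}m_a-\frac1n\sum_{a\in[n]}(m_a-1)^2\le k-\frac1n\sum_{a\in[n]}(m_a-1)^2 .
\]
Let $\eta_q(\mu)$ be the average of $\frac1n\sum_{a\in[n]}(m_a-1)^2$ over the rotated partitions into $q$ arcs. Since $\tr_k$ is subadditive, \eqref{e:Lower} and \eqref{e:Split} give $\sum_{2\le q\le1/\ell}\eta_q(\mu)/q\le C$.

For almost every rotation, no endpoint of a cell is an atom of $\mu_\infty$. Hence $\eta_q(\mu)\to\eta_q(\mu_\infty)$, and $\sum_q\eta_q(\mu_\infty)/q<\infty$. As $q\to\infty$, the $n$ largest cell masses of $\mu_\infty$ tend to the masses of its $n$ largest atoms. These must therefore all equal $1$.
\end{proof}

\begin{lem}\label{l:Support}
Let $v=(v_1,\dots,v_k)$ be $L^2(\mu)$-orthonormal eigenfunctions for $\nu_1,\dots,\nu_k$. The support of $\rho$ lies within distance $o(1)$ of $\{x_1,\dots,x_n\}$. On the part near $x_j$, we have $v=e_j+o(1)$ uniformly, where $e_j\in\R^k$ and $\abs{e_j}^2=k/n$.
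\end{lem}

\begin{proof}
Fix a partition of $\T$ into arcs $A_j$ with $x_j$ in the interior of $A_j$. For $i\ne j$, the kernel $g$ tends to zero in $L^2(A_i\times A_j,\mu\otimes\mu)$. On $A_j\times A_j$, we use $\abs{g-\frac12}\le\frac12$ and the Cauchy-Schwarz inequality. This gives
\[
\frac{\nu_a}L\le\frac12\sum_{j\in[n]}\Big(\int_{A_j}v_a\,d\mu\Big)^2+\frac12+o(1)\le1+o(1),\qquad a\in[k].
\]
By \eqref{e:Lower}, both inequalities are asymptotically equalities. Thus $\nu_a/L\to1$ and, along a subsequence, $v=\sum_je_j\one_{A_j}+o(1)$ in $L^2(\mu)$, with $\sum_je_j=0$ and $\sum_je_j\otimes e_j=I$. The matrix with rows $(e_j,n^{-1/2})$ is then orthogonal, so $\abs{e_j}^2=k/n$.

Set $P_j=L^{-1}G*(\one_{A_j}\mu)$. By \eqref{e:Split} and Lemma~\ref{l:Atoms}, we have $-o(1)\le P_j\le1+o(1)$, and $P_j\to0$ uniformly outside any neighborhood of $x_j$. The Cauchy-Schwarz inequality gives $L^{-1}G*(v\mu)=\sum_je_jP_j+o(1)$ uniformly on $\T$. Pairing this with $v$ yields
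\[
k=\sum_{j\in[n]}\frac kn\int P_j\,d\mu+o(1),
\]
so $\int P_j\,d\mu\to1$ for each $j$. In particular, the $\mu$-mean of $L^{-1}G*(v\mu)$ tends to $\frac1n\sum_je_j=0$. Now $\nu_av_a$ equals $G*(v_a\mu)$ minus its $\mu$-mean, and this formula gives the trace of the eigenfunction on all of $\T$. Hence
\begin{equation}\label{e:Profile}
v=e_jP_j+o(1)\quad\text{uniformly on }A_j.
\end{equation}

We next use optimality. The harmonic extensions of $w_a=(\nu_a/\pi)^{1/2}v_a$ are orthonormal for the Dirichlet form. Ky Fan's principle in $H^1(\D)/\R$ gives
\[
S_k(\D,\tilde\rho)\ge\sum_{a\in[k]}\Big[\int\tilde\rho w_a^2\,ds-\frac1{2\pi\alpha}\Big(\int\tilde\rho w_a\,ds\Big)^2\Big],\qquad\tilde\rho\in\calA_\alpha,
\]
with equality at $\tilde\rho=\rho$, where the last integrals vanish. Differentiating along segments from $\rho$, we find that $\rho$ maximizes $\int\tilde\rho\,\Phi\,ds$ on $\calA_\alpha$, where $\Phi=L^{-1}\sum_a\nu_av_a^2$. So there is a level $c_\alpha$ such that $\Phi\ge c_\alpha$ on the support of $\rho$ and $\Phi\le c_\alpha$ a.e.\ on $\{\rho<1\}$. By \eqref{e:Profile}, $\Phi=\frac knP_j^2+o(1)$ on $A_j$.

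Choose $s_0$ with $P_1(s_0)\ge1-o(1)$. Since $\abs{\{\rho=1\}}\le n\ell$, there is $s_1$ with $\abs{s_1-s_0}\le n\ell$ and $\Phi(s_1)\le c_\alpha$. Moreover, $\int\abs{G(s_1-s)-G(s_0-s)}\,d\mu(s)\le C$: the integrand is bounded for $\abs{s-s_0}\ge2n\ell$, and on the remaining arc we use $d\mu\le ds/\ell$. Thus $P_1(s_1)\ge1-o(1)$, and $c_\alpha\ge k/n-o(1)$. It follows that $P_j=1+o(1)$ on the support of $\rho$ in $A_j$. This proves both claims.
\end{proof}

\begin{lem}\label{l:Arcs}
For small $\alpha$ in the sequence, $\rho$ is the indicator of $n$ arcs, with lengths $\ell m_j$ and centers $y_j$, where $m_j\to1$ and $y_j\to x_j$.
\end{lem}

\begin{proof}
Let $m_j$ be the mass of the part of $\mu$ near $x_j$, and let $X_j\colon(0,m_j)\to\R$ be its quantile function. Since $\rho\le1$, the function $\xi_j(z)=X_j(z)-\ell z$ is non-decreasing. Let $\bar\xi_j$ be its mean. Replace $X_j(z)$ by $\ell z+\bar\xi_j$, carrying the values of $v$ along. The new density is the indicator of $n$ arcs, and the transported functions remain orthonormal with mean zero.

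We estimate the change in $\iint G(s-s')\,v(s)\cdot v(s')\,d\mu\,d\mu$. Let $\varepsilon=o(1)$ bound the diameters of the $n$ clusters, and put $V=\sum_j\iint\abs{\xi_j(z)-\xi_j(z')}\,dz\,dz'$. Within a cluster, each distance decreases by exactly $\abs{\xi_j(z)-\xi_j(z')}$. Also, $-G'\ge1/(2\varepsilon)$ on $(0,\varepsilon]$, and $v(s)\cdot v(s')\ge1/4$ by Lemma~\ref{l:Support}. These terms therefore increase by at least $V/(8\varepsilon)$.

Between different clusters, $G$ is Lipschitz and $v$ is bounded. Those terms change by at most $C\sum_j\int|\xi_j-\bar\xi_j|\,dz\le CV$. By Ky Fan's principle and maximality, $V=0$. Hence each $\xi_j$ is constant.
\end{proof}

\subsection{The finite-dimensional problem and proof of Theorem~\ref{t:Disk}}
Consider $n$ arcs with lengths $\ell m_j$, $\sum_jm_j=n$, and distinct centers $y_j$. The map $v\mapsto\big(\sqrt{m_j}\,v(y_j+\ell m_jz)\big)_{j\in[n]}$ is an isometry of $L^2(\mu)$ onto $L^2(-\frac12,\frac12)^n$. It carries the constants to the multiples of $(\sqrt{m_j})_j$, and the kernel $G$ to
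\[
\sqrt{m_im_j}\ G\big(y_i-y_j+\ell(m_iz-m_jz')\big).
\]
For $i=j$, this equals
\[
m_j\big[L-\log m_j-\log\abs{z-z'}+\chi(\ell m_j(z-z'))\big],
\]
where $\chi(r)=G(r)+\log\abs r$ is smooth near $0$ and $\chi(0)=0$. After projecting off the constants, we obtain $T=LT_0(m)+T_1(m,y,\ell)$, where the bounded operators $T_0$ and $T_1$ depend smoothly on their arguments, up to $\ell=0$.

The nonzero eigenvalues of $T_0(m)$ are those of $\operatorname{diag}(m)-mm^t/n$, so $T_0(m)$ has rank $k$. At $m=\mathbf1=(1,\dots,1)$, it is the projection onto the mean-zero functions that are constant on each arc. The sum of an isolated group of eigenvalues is a smooth function of the operator. Applying this to $T_0+L^{-1}T_1$, we get, for $m$ near $\mathbf 1$,
\begin{equation}\label{e:Reduced}
\tr_kT=kL-\frac Ln\sum_{j\in[n]}(m_j-1)^2+\Psi(m,y,\ell,L^{-1}),
\end{equation}
where $\Psi$ is smooth. First-order perturbation theory gives
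\[
\Psi(\mathbf1,y,0,0)=\frac{3k}2-\frac1n\sum_{i\ne j}G(y_i-y_j).
\]

\begin{proof}[Proof of Theorem~\ref{t:Disk}]
{\bf (1)} We have $G''>0$ on $(0,2\pi)$. Hence $\Psi(\mathbf1,y,0,0)$ has negative definite Hessian on the convex set of configurations $y_1<\dots<y_n<y_1+2\pi$ with $\sum_jy_j$ fixed. The equally spaced configuration is critical, so it is the unique maximizer. Compare the maximizers of Lemma~\ref{l:Arcs} with $\calI_\alpha^n$ in \eqref{e:Reduced} and let $\alpha\to0$. This shows that the points $x_j$ are equally spaced.

After a rotation, $\sum_jy_j=\sum_jx_j$. Consider the Hessian of \eqref{e:Reduced} in $(m,y)$, with both sums fixed, on a small fixed ball about $(\mathbf1,x)$. Its $m$-block is $-\frac{2L}nI+O(1)$, its $y$-block is uniformly negative definite, and its mixed block is $O(1)$. So \eqref{e:Reduced} is strictly concave on this ball for small $\alpha$. By cyclic symmetry, $(\mathbf1,x)$ is a critical point, and hence the only maximizer in the ball. Therefore $(m,y)=(\mathbf1,x)$.

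{\bf (2)} For $\calI_\alpha^3$, we have $\nu_1,\nu_2=L+O(1)$ and $\nu_3=O(1)$. The spectral subspace of $\nu_1,\nu_2$ is invariant under rotation by $2\pi/3$. It is close to the range of $T_0(\mathbf1)$, so it contains no nonzero invariant function. It is therefore an irreducible real representation, and $\nu_1=\nu_2$. For every $\rho\in\calA_\alpha$, part (1) now gives
\[
\frac2{\lambda_2(\D,\rho)}\le S_2(\D,\rho)\le\frac2{\sigma_2(\D,\calI_\alpha^3)},
\]
and the second inequality is strict unless $\rho$ is a rotation of the indicator of $\calI_\alpha^3$.
\end{proof}

We note that \eqref{e:Reduced} also gives the asymptotics of the sharp constants:
\begin{equation}\label{e:Asymp}
\max_{\rho\in\calA_\alpha}S_k(\D,\rho)=\frac{2\alpha}{k+1}\Big(k\log\frac{k+1}{2\pi\alpha}+\frac{3k}2+\log(k+1)+o(1)\Big),\qquad\alpha\to0.
\end{equation}

\section{Analysis of the second eigenvalue}\label{s:Second}
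In this section, we prove Theorem~\ref{t:Second}, beginning with the short second part.

\begin{proof}[Proof of Theorem~\ref{t:Second}(2)]
The constant density gives $\smin_{k,\alpha}(\D)\le\lceil k/2\rceil/\alpha<k$. On the other hand, $\smin_{k,\alpha}(\Omega)\ge\lambda_k(\Omega,1)$, and $\sup_{\calO}\lambda_k(\Omega,1)=k$ by \cite{GP}, after rounding the corners of the domains constructed there.
\end{proof}

For part (1), set $\ell=2\pi\alpha/3$ and $L=\log(1/\ell)$. From now on, \emph{$c$, $C$, and all implied constants are universal, and $\alpha$ is smaller than a universal constant}. By Section~\ref{s:Disk},
\[
\sigma^*\coloneqq\smin_{2,\alpha}(\D)=\sigma_2(\D,\calI_\alpha^3)=\frac\pi{\ell\nu},\qquad\nu=L+O(1).
\]
We assume that $\Omega\in\calO$ satisfies
\begin{equation}\label{e:Hyp}
\lambda_2(\Omega,\rho)\ge\sigma^*\qquad\text{for all }\rho\in\calA_\alpha,
\end{equation}
and we show that $\Omega$ is a disk. We use \eqref{e:Hyp} in two forms.
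\begin{enumerate}
\item[(H1)] If $u_1,u_2,u_3\in H^1(\Omega)$ have essentially disjoint supports, and $u_j=1$ on a set $E_j\subset\Gamma$ of length at least $3\ell$, then $\sum_j\int_\Omega\abs{\nabla u_j}^2dx\ge3\pi/\nu$.
\item[(H2)] For $\rho\in\calA_\alpha$, the form $\pi N_\Omega(f)-\nu\ell\int f^2/\rho\,ds$ is not positive definite on any two-dimensional space of functions $f=\rho v$ with $v\in L^2_0(\rho)$.
\end{enumerate}
To obtain (H1), distribute the mass $3\ell$ over the sets $E_j$ in proportion to the three energies, and apply the min-max principle to the span of the $u_j$. Statement (H2) follows from Lemma~\ref{l:Dual}.

\subsection{A priori estimates}
The harmonic extension of $e^{is}$ to $\Omega$ vanishes somewhere, since its boundary values have degree one. We choose the conformal map that sends such a zero to the origin, rotated so that
\[
c_{1,0}=0,\qquad c_{1,1}\ge0 .
\]
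This is a variant of the usual center of mass normalization.

\begin{lem}\label{l:Normal}
With this normalization, the following statements hold.
\begin{enumerate}
\item[(a)] $\avg{|e^{ih(s)}-e^{is}|^2}\le3\gamma_1$.
\item[(b)] Every arc $I$ with $\abs{h(I)}\le1$ has $\abs I\le2\pi-1$.
\end{enumerate}
\end{lem}

\begin{proof}
{\bf (a)} Write $c_m=c_{1,m}$. From $\sum\abs{c_m}^2=1=\sum m\abs{c_m}^2$, we obtain
\[
\sum_{m\ge2}(m-1)\abs{c_m}^2=\sum_{m<0}(\abs m+1)\abs{c_m}^2\le\gamma_1.
\]
Hence $1-c_1\le1-c_1^2\le\frac32\gamma_1$, and $\frac1{2\pi}\int|e^{ih}-e^{is}|^2\,dh=2(1-c_1)\le3\gamma_1$. The integrand depends only on the periodic function $h(s)-s$, so $dh$ may be replaced by $ds$.

{\bf (b)} Otherwise, let $s_0$ be the center of the complementary arc. Then $\int\cos(s-s_0)\,dh\ge(2\pi-1)\cos\frac12-1>0$, contradicting $c_0=0$.
\end{proof}

The next lemma excludes long necks.

\begin{lem}\label{l:Neck}
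Every arc $I$ with $\abs I\ge1$ has $\abs{h(I)}\ge c$.
\end{lem}

\begin{proof}
For disjoint closed arcs $A_\pm\subset\Gamma$ of length $1$, consider the hyperbolic distance in $\Omega$ between the two geodesics that span them. It is continuous and tends to zero as the arcs touch. Choose $A_\pm$ to maximize it, and call the maximum $D$.

It suffices to show that $D\le C$. Indeed, suppose that $\abs I=1$ and $\abs{h(I)}=d$ is small. By Lemma~\ref{l:Normal}(b), some arc of length $1$ has its image at distance at least $1/2$ from the center of $h(I)$. Thus $D\ge\log(1/d)-C$.

Assume $D\ge4$. Map $\Omega$ conformally onto the strip $\{z=x+iy\colon0<y<\pi\}$ so that $A_-$ and $A_+$ become the parts of the boundary with $x\le0$ and $x\ge D$. Below, ``length'' always means arclength on $\Gamma$.

In the coordinate $w=e^z$, the geodesic spanning $A_+$ is $\abs w=e^D$, and the distance $d$ from $w$ to it satisfies
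\[
\sinh d=\frac{e^{2D}-\abs w^2}{2e^D\operatorname{Im}w}.
\]
On the geodesic spanning either boundary segment $\{0\le x\le\frac12\}$, we have $\operatorname{Im}w\le\frac13$ and $\abs w^2\le e$, so $d>D$. By maximality, each of these two segments has length less than $1$. The same holds at the other end. Hence the boundary in $\{\frac12\le x\le D-\frac12\}$ has length at least $2\pi-6>\frac14$. Put $D'=\min(D/2,L^2)$. Up to reflection, there are two cases.

\vspace{2mm}
\noindent\emph{Case A: the boundary in $\{D'\le x\le D-D'\}$ has length at least $\frac1{12}$.} Then $D'=L^2$. There are three piecewise linear functions of $x$ with essentially disjoint supports, equal to $1$ on $\{x\le0\}$, $\{D'\le x\le D-D'\}$, and $\{x\ge D\}$, respectively, and with total energy $8\pi/L^2$. This contradicts (H1).

\vspace{2mm}
\noindent\emph{Case B: the boundary in $\{\frac12\le x\le D'\}$ has length at least $\frac1{12}$.} By the pigeonhole principle, this part contains an arc $E_2$ of length $3\ell$ whose diameter in the coordinate $z$ is at most $CD'\ell$. Likewise, $A_-$ and $A_+$ contain arcs $E_1$ and $E_3$ of length $3\ell$ whose diameters in the coordinates $e^z$ and $e^{D-z}$, respectively, are at most $C\ell$.

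A logarithmic cutoff on a half-annulus with radii $r_1<r_2$ has energy $\pi/\log(r_2/r_1)$. Take such cutoffs about $E_1,E_2,E_3$ in these coordinates, with outer radii $\frac14$, $\frac14$, and $e^{D/2-1/4}-1$. Their supports are separated by the lines $x=\frac14$ and $x=\frac D2+\frac14$. Thus (H1) gives
\[
\frac1{L-C}+\frac1{L-\log D'-C}+\frac1{L+D'-C}\ge\frac3{L+C}.
\]
Since $\log D'\le2\log L$, this implies $\min(D',L)\le C(1+\log D')$. For large $L$, it follows that $D'\le C$, and so $D\le C$.
\end{proof}

In particular, $G(h(s)-h(s'))$ and $K(s,s')$ are bounded by a universal constant when $\abs{s-s'}\ge1$. We also need a one-sided bound at the scale $\ell$.

\begin{lem}\label{l:Window}
Every arc $I$ of length $2\ell$ satisfies $\abs I^{-2}\iint_{I\times I}K\,ds\,ds'\le C$.
\end{lem}

\begin{proof}
Denote this average by $a$, and put $I_0=I$. For $j=1,2$, the pigeonhole principle gives an arc $I_j$ of length $2\ell$, within distance $\frac14$ of the center of $I+2\pi j/3$, such that $\abs{h(I_j)}\le C\ell$. Spread the masses $\ell(1-2b/L)$, $\ell(1+b/L)$, and $\ell(1+b/L)$ uniformly over $I_0$, $I_1$, and $I_2$, where $b>0$ is a constant. For large $L$, this defines a density $\rho\in\calA_\alpha$.

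Let $f=\sum_jz_j\one_{I_j}/(2\ell)$ with $\sum_jz_j=0$. The interactions between different arcs are bounded by Lemma~\ref{l:Neck}, so
\[
\pi N_\Omega(f)-\nu\ell\int\frac{f^2}\rho\,ds\ge(a-3b-C)z_0^2+\Big(\frac b2-C\Big)(z_1^2+z_2^2)
\]
whenever $L\ge6b$, with $C$ independent of $b$. Fix $b>2C$. Then (H2) gives $a\le3b+C$.
\end{proof}

\subsection{Trial functions and the gain from sliding}
Let $\omega=e^{2\pi i/3}$ and $a_j=2\pi j/3$, $j=0,1,2$. By the proof of Theorem~\ref{t:Disk}(2), the eigenvalue $\sigma^*$ of the disk has a complex eigenfunction whose boundary values on $\calI_\alpha^3$ have the form $U(a_j+\ell x)=\omega^j\phi(x)$, $\abs x\le\frac12$. Its equation reads
\[
\nu\phi(x)=\sum_j\omega^j\int_{-1/2}^{1/2}G\big(\ell(x-x')-a_j\big)\phi(x')\,dx'.
\]
The $x$-derivative of this kernel is $-1/(x-x')$ plus a bounded function. By the $L^2$ bound for the Hilbert transform, $\|\phi'\|_2\le CL^{-1}\|\phi\|_2$. We may therefore normalize $\phi$ so that
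\begin{equation}\label{e:Phi}
\int\phi\,dx=1,\qquad\|\phi-1\|_\infty+\|\phi'\|_2\le C/L.
\end{equation}
Extend $\phi$ by zero to $\R$, and let $\beta$ be the total variation measure of its derivative. The mass of $\beta$ is at most $C$.

For $t=(t_0,t_1,t_2)$ with $\sum_jt_j=0$ and $\abs t\le\frac12$, define
\[
F_t(s)=\frac{\omega^j}{\ell(1+t_j)}\,\phi\Big(\frac{s-a_j}{\ell(1+t_j)}\Big),\qquad s\in J_j=[a_j-\ell,a_j+\ell],
\]
and $F_t=0$ outside $J=\bigcup_jJ_j$. We regard $F_t$ as $\R^2$-valued and write $e_j\in\R^2$ for $\omega^j$. The function $F_t$ has mean zero and is supported on three arcs of total length $3\ell$. Apply (H2) to the indicator of these arcs, slid by $\tau$. It follows that the symmetric $2\times2$ matrix
\begin{equation}\label{e:M}
M(\tau,t)=M_0(t)+M_1(\tau,t)\quad\text{is never positive definite,}
\end{equation}
where
\begin{align*}
M_0(t)&=\iint G(s-s')\,F_t(s)\otimes F_t(s')\,ds\,ds'-\nu\ell\int F_t\otimes F_t\,ds,\\
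M_1(\tau,t)&=\iint K(s+\tau,s'+\tau)\,F_t(s)\otimes F_t(s')\,ds\,ds'.
\end{align*}

\begin{lem}\label{l:M0}
We have $M_0(t)=L\sum_jt_j\,e_j\otimes e_j+O(\abs t+L\abs t^2)$ and $\abs{\tr M_0(t)}\le CL\abs t^2$.
\end{lem}

\begin{proof}
The eigenvalue equation gives $M_0(0)=0$. Rescaling each arc to $(-\frac12,\frac12)$, we find
\[
M_0(t)=L\sum_je_j\otimes e_j-\sum_j\frac{\nu}{1+t_j}\int(\omega^j\phi)\otimes(\omega^j\phi)\,dx+Q(t),
\]
where $Q$ is bounded in $C^2$. By \eqref{e:Phi}, $\nu$ times the $j$-th integral is $L\,e_j\otimes e_j+O(1)$. This proves the first claim. The function $\tr M_0$ is invariant under cyclic permutations of $t$, so its differential at $0$ vanishes on the plane $\sum_jt_j=0$. Its second derivatives are $O(L)$.
\end{proof}

Define the \emph{gain} by
\[
\calG=\avg{\tr M_1(\cdot,0)}=\iint\kappa(s-s')\,F_0(s)\cdot F_0(s')\,ds\,ds'.
\]
We now show that it controls $K$. Let $A\ge1$ be a universal upper bound for $K$ on $\{\abs{s-s'}\ge1\}$, and split $K=K_1+K_2$, where $K_1=\min(K,A)$ and $K_2=(K-A)_+$. With $R=\bigcup_j[a_j-2\ell,a_j+2\ell]$, set
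\[
b_i(s)=\frac1\ell\int_R\abs{K_i(s,s+r)}\,dr,\qquad i=1,2.
\]

\begin{lem}\label{l:Gain}
We have $\gamma_1\le\calG$ and $\avg{b_1^2}+\avg{b_2}\le C\calG$.
\end{lem}

\begin{proof}
As a complex function, $F_0$ satisfies $\int F_0e^{-is}\,ds=3+O(\ell)$. The first Fourier coefficients of its two real components thus have squared moduli with sum at least $1$. Lemma~\ref{l:Kappa}(a) gives $\calG\ge\gamma_1$.

For $0<r\le\pi$, put $d=h(s+r)-h(s)$, so that $K(s,s+r)=G(d)-G(r)$. The mean of $d$ in $s$ is $r$. Hence $\kappa(r)$ is the mean of
\[
B=G(d)-G(r)-G'(r)(d-r).
\]
Let $z=d/r$. Since $G''(x)\ge x^{-2}$ on $(0,2\pi)$, we have $B\ge z-1-\log z$. Lemma~\ref{l:Neck}, applied to the complementary arc, gives $d\le2\pi-c$. On that range $\abs{G'(x)}\le C/x$, so $\abs K\le C\abs{\log z}$.

If $z\ge1$, then $K_1^2+K_2\le2K^2\le C\log^2z\le CB$. If $z<1$, then $K\ge0$ and $K_1^2+K_2\le C\min(K,K^2)\le CB$. Averaging in $s$ and using symmetry, we obtain
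\begin{equation}\label{e:Coercive}
\frac1{2\pi}\int_\T(K_1^2+K_2)(s,s+r)\,ds\le C\kappa(r)\qquad\text{for all }r.
\end{equation}
In particular, $\kappa\ge0$.

If $1\le r\le\pi$, then $c\le d\le2\pi-c$, and so $B\le C(d-r)^2\le C|e^{i(d-r)}-1|^2$. Since $d-r$ is a difference of two values of $h(s)-s$, Lemma~\ref{l:Normal}(a) gives $\kappa(r)\le C\gamma_1$. Thus pairs of points in different arcs contribute $O(\gamma_1)$ to $\calG$. For points in the same arc, $F_0(s)\cdot F_0(s')\ge1/(2\ell^2)$. Consequently,
\[
\ell^{-2}\iint_{I\times I'}\kappa(s-s')\,ds\,ds'\le C\calG
\]
when $I=I'$ is an arc of length $\ell$. All Fourier coefficients of $\kappa$ are nonnegative, so the Cauchy-Schwarz inequality extends this bound to any two arcs $I,I'$ of length $\ell$. It follows that $\ell^{-1}\int_R\kappa\,dr\le C\calG$. Together with \eqref{e:Coercive}, this proves the lemma.
\end{proof}

\begin{lem}\label{l:M1}
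There are functions $X,W\ge0$ on $\T$, with $\avg{X^2}\le C\calG$ and $\avg W\le CL^{-1/4}\calG$, such that, for all $\tau$ and all $\abs t\le L^{-1/4}$,
\[
\|M_1(\tau,t)\|\le X(\tau),\qquad\abs{\tr M_1(\tau,t)-\tr M_1(\tau,0)}\le\abs tX(\tau)+W(\tau).
\]
\end{lem}

\begin{proof}
Let $\calM$ be the Hardy-Littlewood maximal operator on $\T$, and define
\begin{align*}
Y(\tau)&=\sum_j\Big[\calM b_1(\tau+a_j)+\int\calM b_1(\tau+a_j+\ell x)\,d\beta(x)\Big],\\
Z(\tau)&=\ell^{-2}\sum_j\iint_{J_j\times J_j}K_2(s+\tau,s'+\tau)\,ds\,ds'.
\end{align*}
The $L^2$ maximal inequality and Lemma~\ref{l:Gain} give $\avg{Y^2}+\avg Z\le C\calG$. Since $J-J\subset R$, we also have
\[
\ell^{-2}\iint_{J\times J}\abs{K_1(s+\tau,s'+\tau)}\,ds\,ds'\le CY(\tau).
\]
Writing $K_2=K-K_1$ and using Lemma~\ref{l:Window}, we get $Z\le C+CY$. Hence $Z^2\le CZ+CY^2$, and $\avg{Z^2}\le C\calG$. Now $\abs{F_t}\le C/\ell$, and $K_2$ vanishes between different arcs. The first estimate therefore holds with $X=C(Y+Z)$.

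For the second estimate, we start from
\begin{equation}\label{e:Diff}
\abs{\tr M_1(\tau,t)-\tr M_1(\tau,0)}\le C\int\abs{F_t-F_0}(s)\,(b_1+b_2)(s+\tau)\,ds .
\end{equation}
If a point $x_0\in[-\frac12,\frac12]$ lies between $x$ and $x/(1+t_j)$, then $\abs{x-x_0}\le\abs t$. Thus, for a.e.\ $x\in[-1,1]$,
\begin{equation}\label{e:Ft}
\ell\abs{F_t-F_0}(a_j+\ell x)\le C\abs t+\beta\big([x-\abs t,x+\abs t]\big).
\end{equation}
By Fubini's theorem, $b_1$ contributes at most $C\abs tY(\tau)$ to \eqref{e:Diff}. To bound the contribution of $b_2$, insert the right side of \eqref{e:Ft} with $\abs t$ replaced by $L^{-1/4}$, and call the result $W(\tau)$. That right side has integral at most $CL^{-1/4}$ over $[-1,1]$. Hence $\avg W\le CL^{-1/4}\avg{b_2}\le CL^{-1/4}\calG$.
\end{proof}

\subsection{Balancing the arcs and proof of Theorem~\ref{t:Second}(1)}
It remains to choose $\tau$ so that the gain is realized, and then $t$ so that the two eigenvalues of $M(\tau,t)$ coincide.

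\begin{proof}[Proof of Theorem~\ref{t:Second}(1)]
Suppose that $\Omega$ satisfies \eqref{e:Hyp} and is not a disk. By Lemmas~\ref{l:Kappa}(b) and \ref{l:Gain}, $\calG\ge\gamma_1>0$. For large $L$, Lemma~\ref{l:M1} gives
\[
\avg{\tr M_1(\cdot,0)-W-L^{-1/2}X^2}\ge(1-CL^{-1/4})\,\calG>0.
\]
Fix a point $\tau$ at which
\begin{equation}\label{e:Tau}
\tr M_1(\tau,0)>W(\tau)+L^{-1/2}X(\tau)^2,
\end{equation}
and write $X=X(\tau)$. Since $\tr M_1(\tau,0)\le2X$, we have $0<X<2\sqrt L$.

The linear map $\Xi(t)=\sum_jt_j\,e_j\otimes e_j$ is an isomorphism from the plane $\sum_jt_j=0$ onto the traceless symmetric $2\times2$ matrices. By Lemmas~\ref{l:M0} and \ref{l:M1}, for $\abs t\le L^{-1/4}$, the traceless part of $M(\tau,t)$ is $L\,\Xi(t)+E(t)$, where $E$ is continuous and
\[
\|E(t)\|\le C\big(\abs t+L\abs t^2+X\big).
\]
Put $r=C_1X/L$, with $C_1$ a sufficiently large universal constant. For large $L$, we have $r\le2C_1L^{-1/2}\le L^{-1/4}$, and $t\mapsto-L^{-1}\Xi^{-1}E(t)$ maps the disk $\abs t\le r$ into itself. By Brouwer's theorem, it has a fixed point $t$. There, $M(\tau,t)$ is a multiple of the identity.

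By the same two lemmas and \eqref{e:Tau},
\[
\tr M(\tau,t)\ge\tr M_1(\tau,0)-W(\tau)-rX-CLr^2>\big(L^{-1/2}-CL^{-1}\big)X^2>0 .
\]
So $M(\tau,t)$ is positive definite, which contradicts \eqref{e:M}. Hence every $\Omega\in\calO$ other than a disk satisfies $\smin_{2,\alpha}(\Omega)<\sigma^*$. All the conditions imposed on $\alpha$ were independent of $\Omega$, and the proof is complete.
\end{proof}

\end{document}
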